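# A Sharp Limit on Noise Injection and Output Regularization for Portfolio Construction

Claude

*Autonomous unpublished manuscript*

## Abstract

Ziyin, Minami and Imajo showed that injecting noise into observed returns improves a learned portfolio, and they recommended noise of strength $\sqrt{|r_t|}$. We determine how much the best possible noise can achieve out of sample. Consider a linear portfolio with $p$ Gaussian inputs, trained on $T$ independent samples from a market with Sharpe ratio $s$. Let the noise variances depend on all the data and on the true market parameters. For $\log T\ll p\le T/\log T$ and $s^2T\to\infty$, the best choice loses the fraction

$$\frac{(1-\beta)_++o(1)}{4\log(T/p)},\qquad \beta=\lim s\sqrt{\frac{2T}{p}\log\frac Tp},$$

of the optimal utility. An explicit augmentation attains this value, and no penalty on position sizes improves on it. By comparison, the $\sqrt{|r_t|}$ rule keeps a vanishing fraction of the optimal utility once $p\gg s^2T$.

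## 1 Introduction

A price history shows one return per date, so a portfolio fitted to it sees no risk at any date. Ziyin, Minami and Imajo [1] restore the missing risk by adding noise to the data. They then choose the noise to maximize the true utility of the learned portfolio, allowing it to depend on both the sample and the market parameters.

They treat two extreme models under geometric Brownian motion (GBM). With a free position at every date, they obtain the fraction $\Phi(s)$ of the optimal utility in an in-sample counterfactual sense, where $\Phi$ is the standard normal c.d.f. With a single constant position, they obtain all of it. A practical model has many inputs but fewer parameters than samples, and it is judged on new inputs. For such a model, choosing the noise is a nonconvex problem in $T$ coupled variables.

We solve this problem to leading order for linear portfolios. Our contributions are (1) a lower bound on the loss that holds for every choice of return noise and every penalty on position sizes, and (2) an augmentation that meets the bound, including its constant. The resulting picture is:

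| Number of inputs | Utility kept by the $\sqrt{\lvert r_t\rvert}$ rule | Utility kept by the best noise |
|---|---|---|
| $p\ll s^2T$ | $1-o(1)$ | exactly $1$ |
| $p\gg s^2T$ and $\beta>1$ | $o(1)$ | exactly $1$ |
| $\beta<1$ | $o(1)$ | $1-\dfrac{1-\beta+o(1)}{4\log(T/p)}$ |

**Organization**: Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 builds up to the main theorem, and Section 5 gives the algorithms. All proofs are in Appendix A.

## 2 Related Works

**Data augmentation and overfitting in finance.** The closest work is [1]. We take from it the market, the objective, and the observation that return noise acts as a penalty on the model output. Augmentation is analyzed as regularization in [2, 3]. The cost of estimating many portfolio parameters is quantified in [4, 5], and our Proposition 1 is a calculation of that familiar kind. These analyses concern specified estimators or families of them. We optimize over $T$ variances chosen after seeing the sample.

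**Limits of reweighting.** The set of all weighted least-squares solutions has a classical polyhedral description [6, 7], and our Proposition 2 adapts that idea. Zhang [8] studies the best weighted subsample of a given size for worst-case regression data. Chen and Feng [9] prove a limit on arbitrary data-dependent reweighting of support vector machines when source labels are reversed. Neither result gives the error of the best weights on a high-dimensional random design.

**Gaussian polytopes.** The inradius and volume radius of the convex hull of $T$ Gaussian points in $\mathbb R^p$ have order $\sqrt{\log(T/p)}$. Such estimates go back to Gluskin [10]; see [11, Section 4.1] for sharp versions for the symmetric hull. Our Lemmas 1 and 3 are estimates of this known type, and the proof of Lemma 3 uses Gluskin's method. They locate the threshold $\beta=1$. The new part is the value of the loss beyond the threshold, which requires controlling all ways of splitting the sample into two sets with intersecting hulls.

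## 3 Background: Noise Injection as a Training Objective

Under the discrete GBM of [1], returns are independent Gaussians. We measure them in units of the volatility, so their mean is the Sharpe ratio $s>0$. The training set consists of independent variables

$$x_t\sim\mathcal N(0,I_p),\qquad r_t\sim\mathcal N(s,1),\qquad t=1,\dots,T.$$

This is exactly what results from cutting a GBM trajectory into disjoint windows, with $p$ standardized past returns as the input and the next return as the target.

A portfolio is a function $\pi(x)=a+w\cdot x$, and we write $\pi_t=\pi(x_t)$. Adding zero-mean noise of variance $v_t$ to $r_t$ gives the mean-variance training objective

$$\sum_t r_t\pi_t-\frac\lambda2\sum_t v_t\pi_t^2, \tag{1}$$

where $\lambda>0$ is the risk aversion. Independent noise of strength $\rho_t$ on the prices $S_t$ corresponds to $v_t=(\rho_t^2+\rho_{t+1}^2)/S_t^2$. The $\sqrt{|r_t|}$ rule corresponds to $v_t\propto|r_t|$. As in the propositions of [1], the noise affects the return earned and leaves the position unchanged.

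The true utility, averaged over a fresh input, is

$$U(\pi)=\mathbb E_x\Big[s\pi(x)-\frac\lambda2\pi(x)^2\Big]=sa-\frac\lambda2(a^2+|w|^2).$$

Merton's constant portfolio $\pi\equiv s/\lambda$ attains the maximum $U^*=s^2/(2\lambda)$. We call $L(\pi)=1-U(\pi)/U^*$ the *loss*. Multiplying all $v_t$ by a constant rescales the learned portfolio, and for $\pi\ne0$,

$$\inf_{c>0}L(c\pi)=1-\frac{a_+^2}{a^2+|w|^2}. \tag{2}$$

Put $\ell=\sqrt{2\log(T/p)}$. Throughout, $p$ and $s$ depend on $T\to\infty$, and

$$s^2T\to\infty,\qquad \log T=o(p),\qquad p\le \frac T{\log T},\qquad s\ell\sqrt{T/p}\to\beta\in[0,\infty]. \tag{3}$$

The first condition says that the sign of the drift can be learned. The second follows from the others when $\beta<\infty$. The third gives $\ell\to\infty$. We write "w.h.p." for "with probability tending to one".

## 4 The Best Achievable Utility

### 4.1 Noise Determined by the Returns

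We first evaluate the existing rules (proof in Section A.2).

**Proposition 1** (Utility of return-based noise). *Let the $v_t\ge0$ be functions of $r_1,\dots,r_T$ with $p\max_t v_t/\sum_t v_t\to0$ in probability. With the best common multiplier for the variances,*

$$\frac U{U^*}=\frac{s^2T}{s^2T+p}+o_P(1).$$

*This applies to $v_t=1$ and to $v_t=|r_t|$.*

In this model, then, the $\sqrt{|r_t|}$ rule and constant noise have the same limiting utility.

### 4.2 Which Portfolios Can Be Learned

Call $\Psi:\mathbb R^T\to[0,\infty]$ a *position penalty* if it does not increase when any coordinate is moved toward zero. Call $\pi$ *learnable* if, for some position penalty, it is a local maximizer with finite value of

$$\sum_t r_t\pi_t-\Psi(\pi_1,\dots,\pi_T). \tag{4}$$

The penalty may depend on the data and on $s$. This class contains (1), also with infinite variances, as well as position limits and short-sale bans. It also contains training with any concave utility $u$, normalized by $u(0)=0$ and $u'(0)=1$, under any zero-mean return noise. Indeed, if $\tilde r_t$ is the noisy return, then $z\mapsto r_tz-\mathbb E\,u(z\tilde r_t)$ is convex and minimized at zero.

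Define the total return and the return-weighted mean input,

$$Y=\sum_t r_t,\qquad q=\frac1Y\sum_t r_tx_t .$$

**Proposition 2** (Geometry of learnable portfolios). *Suppose $Y>0$.*

*(i) If $\pi$ is learnable, there is a possibly empty set $K\subseteq\{t:\pi_t\le0\}$ such that $\operatorname{conv}(\{q\}\cup\{x_t\}_{t\in K})$ meets $\operatorname{conv}\{x_t\}_{t\notin K}$.*

*(ii) If $\operatorname{conv}(\{q\}\cup\{x_t:\pi_t<0\})$ meets the interior of $\operatorname{conv}\{x_t:\pi_t>0\}$, then $\pi$ is the unique maximizer of (1) for some finite variances $v_t\ge0$.*

The proof is in Section A.3. The hull of the inputs behaves like a ball of radius $\ell$, while $|q|\approx\ell/\beta$. For $\beta>1$, the point $q$ is inside the hull and Merton's portfolio can be learned. For $\beta<1$, the set $K$ cannot be empty, so every learnable portfolio is flat or short at some training inputs.

### 4.3 A Lower Bound for Every Position Penalty

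By (2), a portfolio has small loss only if its zero set is far from the origin. The next result limits this distance, which equals $a/|w|$ (proof in Section A.4).

**Proposition 3** (Unavoidable loss). *Let $\beta<1$ and $N>2/(1-\beta)$. W.h.p., no learnable portfolio has both $a>0$ and $a^2\ge N\ell^2|w|^2$. Hence every learnable portfolio has $L(\pi)\ge 1/(1+N\ell^2)$.*

The proof is a union bound over $K$. The number of candidate sets is exponential in $p$, so the probability for each one must be estimated with the correct exponential rate.

### 4.4 A Matching Augmentation

To meet the bound, we let $K$ consist of about $p/(R\ell^2)$ inputs that lie farthest in the direction of $-q$. Their centroid has a component of size $\ell$ along $-q$. Because there are so few of them, it also has an orthogonal component of size $\sqrt R\,\ell$. A hyperplane at distance nearly $\sqrt{1+R}\,\ell$ therefore separates them from the origin. The segment from their centroid to $q$ crosses the ball of radius $\ell$ as long as $R<(1+\beta)/(1-\beta)$. Section A.5 turns this outline into a proof.

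**Proposition 4** (Achievable loss). *If $\beta>1$, then w.h.p. Merton's portfolio is the unique maximizer of (1) for some finite variances. If $\beta\le1$, $N>1$ and $N(1-\beta)<2$, then w.h.p. some finite variances give a unique maximizer with loss $1/(1+N\ell^2)$.*

For a given training set, let $\Lambda_{\rm noise}$ be the infimum of $L$ over unique maximizers of (1) with finite variances. Let $\Lambda_{\rm pen}\le\Lambda_{\rm noise}$ be the infimum over all learnable portfolios. Letting $N\to2/(1-\beta)$ in Propositions 3 and 4, or $N\to\infty$ when $\beta=1$, gives our main theorem.

**Theorem 1.** *Under (3), in probability,*

$$4\log(T/p)\,\Lambda_{\rm noise}\to(1-\beta)_+\qquad\text{and}\qquad 4\log(T/p)\,\Lambda_{\rm pen}\to(1-\beta)_+ .$$

*If $\beta>1$, both losses are exactly zero w.h.p.*

**Remark.** The threshold $\beta=1$ lies at $p\sim4s^2T\log(1/s)$. Because the two limits agree, heavier-tailed noise and other concave training utilities gain nothing at leading order. As an example, take $s=T^{-1/4}$ and $p\sim T^{3/4}$. The $\sqrt{|r_t|}$ rule then loses almost everything, while the best noise loses $(1+o_P(1))/\log T$.

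## 5 Algorithms

### 5.1 The Optimal Augmentation

For $\beta<1$, choose $1<N<1+R<2/(1-\beta)$ and write $\hat q=q/|q|$.

1. Form the perturbed inputs $\tilde x_t$ of Eq. (5). Decompose $\tilde x_t=-c_t\hat q+z_t$ with $z_t\perp q$.
2. Let $K$ index the $k=\lceil p/(R\ell^2)\rceil$ largest values of $c_t$. Find the shortest vector $u$ with $z_t\cdot u=1$ for all $t\in K$.
3. Set $\theta=(-\hat q+\sqrt R\,u/|u|)/\sqrt{1+R}$. Let $\pi$ be the best positive multiple of $1-\theta\cdot x/(\sqrt N\ell)$.
4. Find the intersection in Proposition 2(ii) by linear programming, and read off the variances from Eq. (6).

### 5.2 A Rule That Uses Only the Inputs

The algorithm above uses the market parameters, as do the optimal strengths in [1]. The next rule needs neither those parameters nor the targets, except to set the overall scale. An infinite variance means the constraint $\pi_t=0$.

**Proposition 5** (Utility of facet noise). *Choose a facet of $\operatorname{conv}\{x_t\}$ using only the inputs. Put $v_t=\infty$ at its vertices and $v_t=v$ elsewhere. With the best constant $v>0$, the loss is $(1+o_P(1))/(2\log(T/p))$.*

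The proof is in Section A.6. At $\beta=0$, full knowledge of the targets and the market improves on this rule by exactly a factor of two.

## 6 Outlook

Return noise can remove almost all of the overfitting of a large linear portfolio if it is placed according to the geometry of the inputs. Beyond the threshold, the remaining loss decays only logarithmically in the number of samples per parameter.

The results are asymptotic, and we report no experiments. They do not cover overlapping windows, nonlinear networks, or $p$ proportional to $T$. They also do not cover the input noise that the implementation in [1] adds. For a linear portfolio, input noise penalizes $w$ directly [2], so it is not a position penalty, and under GBM it can drive $w$ to zero. Theorem 1 thus shows that, beyond the threshold, no penalty on position sizes can fully replace it.

## Appendix A: Proofs

We use the following standard facts. Here $\gamma$ is standard Gaussian measure and $B$ is the Euclidean unit ball.

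* **Gaussian estimates.** A standard Gaussian vector in $\mathbb R^n$ has norm above $\sqrt n+y$ with probability at most $e^{-y^2/2}$. The absolute cosine of its angle with a fixed vector exceeds $\delta$ with probability at most $2e^{-n\delta^2/2}$. If $k=o(n)$, all singular values of a $k\times n$ standard Gaussian matrix are $(1+o_P(1))\sqrt n$.
* **Relative deviations** [12]. Consider $T$ independent samples and a class of sets with growth function $\Pi$, each set having probability $\mu$. The probability that some set contains fewer than $T\mu/2$ samples is at most $4\Pi(2T)e^{-T\mu/16}$.
* **Šidák's inequality.** The Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures.
* **Blaschke–Santaló inequality.** An origin-symmetric convex body $A$ and its polar $A^\circ$ satisfy $\operatorname{vol}(A)\operatorname{vol}(A^\circ)\le\operatorname{vol}(B)^2$.

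### A.1 Three Lemmas on Gaussian Samples

**Lemma 1.** *Fix $\varepsilon\in(0,1)$. W.h.p., for every unit vector $\theta$:*

*(a) more than $p$ inputs satisfy $\theta\cdot x_t\ge(1-\varepsilon)\ell$;*

*(b) at most $9p/(\varepsilon\ell)^2$ inputs satisfy $\theta\cdot x_t\ge(1+\varepsilon)\ell$.*

*In particular, after deleting any $p$ or fewer inputs, the hull of the rest contains $(1-\varepsilon)\ell B$.*

*Proof.* (a) These half-spaces have measure $\mu=\Phi(-(1-\varepsilon)\ell)$. Since $T=pe^{\ell^2/2}$, we have $T\mu\ge pe^{\varepsilon\ell^2/2}$ for large $\ell$. Sauer's lemma gives $\log\Pi(2T)\le(p+1)\log(2eT/(p+1))=O(p\ell^2)$. So w.h.p. every such half-space contains at least $T\mu/2>p$ inputs. The final assertion follows by comparing support functions.

(b) Put $k=\lceil9p/(\varepsilon\ell)^2\rceil$. Apply the Gaussian norm bound with $y=\sqrt p+\sqrt{2k\log(eT/k)}$ to each of the at most $(eT/k)^k$ sets of $k$ inputs. With probability at least $1-e^{-p/2}$, all their centroids have norm at most

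$$2\sqrt{p/k}+\sqrt{2\log(eT/k)}\le(1+2\varepsilon/3+o(1))\ell .$$

Hence no $k$ inputs lie in one of the stated half-spaces. $\square$

The next lemma removes the dependence between $q$ and the inputs. Let $\mathbf r=(r_1,\dots,r_T)$, $e=\mathbf r/|\mathbf r|$ and $\eta=\sum_te_tx_t$. Draw an independent $\eta'\sim\mathcal N(0,I_p)$ and set

$$\tilde x_t=x_t+e_t(\eta'-\eta). \tag{5}$$

Put $D=\sqrt p+2\sqrt{\log T}=(1+o(1))\sqrt p$.

**Lemma 2.** *The $\tilde x_t$ are i.i.d. $\mathcal N(0,I_p)$ and independent of $q$. W.h.p., $Y>0$, $\max_t|\tilde x_t|\le D$ and $\max_t|x_t-\tilde x_t|\le10$. Moreover,*

$$|q|^2=(1+o_P(1))\Big(\frac p{s^2T}+\frac pT\Big),$$

*so $\hat\beta:=\ell/|q|\to\beta$ in probability.*

*Proof.* Let $X$ have rows $x_t$. Given $\mathbf r$, the two terms of $X=(I-ee^{\top})X+e\eta^{\top}$ are independent, and (5) replaces $\eta$ by an independent copy. Since $q=|\mathbf r|\eta/Y$, the first claim follows.

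Up to factors $1+o_P(1)$, we have $Y=sT$, $|\mathbf r|^2=T(1+s^2)$ and $|\eta|^2=p$. This gives the claims about $Y$ and $q$. The bound $D$ follows from a union bound.

Finally, w.h.p. $\max_t|r_t|\le s+2\sqrt{\log T}$ and $|\eta'-\eta|\le2\sqrt p$. Thus $\max_t|e_t|\le5\sqrt{\log T/T}$, and $|x_t-\tilde x_t|\le10\sqrt{p\log T/T}\le10$. $\square$

**Lemma 3.** *Let $k_*=o(p)$. There is $\ell_1=(1+o(1))\ell$ with the following property. For $p-k_*\le n\le p$, at most $T$ independent standard Gaussians $g_t\in\mathbb R^n$, and any $z\ne0$,*

$$\mathbb P\Big(\operatorname{dist}(z,\operatorname{conv}\{g_t\})\le20,\ \max_t|g_t|\le D\Big)\le(\ell_1/|z|)^n .$$

*Proof.* Fix vectors $g_t$ of norm at most $D$, and define

$$Q=\operatorname{conv}\{\pm g_t\}+20B,\qquad A=\{u:|u|\le2\sqrt n,\ |u\cdot g_t|\le\ell D\text{ for all }t\}.$$

Since $2\Phi(-\ell)\le p/(T\ell)$, Šidák's inequality gives

$$\gamma(A)\ge e^{-2p/\ell}-e^{-n/2}=e^{-o(n)}.$$

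A centered ball of the same volume has at least this Gaussian measure. For fixed $\varepsilon>0$, the ball of radius $(1-\varepsilon)\sqrt n$ has measure exponentially small in $n$. Hence $\operatorname{vol}(A)\ge\operatorname{vol}((1-o(1))\sqrt nB)$.

Now $Q\subseteq(\ell D+40\sqrt n)A^\circ$. Blaschke–Santaló gives $\operatorname{vol}(Q)\le\operatorname{vol}(\ell_1B)$ with $\ell_1=(1+o(1))\ell$, uniformly in $n$ and the $g_t$.

For random $g_t$, let $f(z)=\mathbb P(z\in Q,\ \max_t|g_t|\le D)$. This function is radial and nonincreasing in $|z|$. Therefore $f(z)\operatorname{vol}(|z|B)\le\int f\le\operatorname{vol}(\ell_1B)$. $\square$

### A.2 Proof of Proposition 1

Condition on the returns. Normalize $\sum_tv_t=1$ and put $v_*=\max_tv_t$, so that $pv_*\to0$ in probability. Let $H=\sum_tv_t(1,x_t)(1,x_t)^{\top}$.

The off-diagonal block of $H$ has expected squared norm at most $pv_*$. For a unit vector $\theta$ and $0<\varepsilon<1$, Bernstein's inequality gives

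$$\mathbb P\Big(\Big|\sum_tv_t(\theta\cdot x_t)^2-1\Big|>\varepsilon\Big)\le2e^{-c\varepsilon^2/v_*}$$

with an absolute constant $c>0$. A union bound over a $1/4$-net of size $9^p$ then shows $\|H-I\|=o_P(1)$.

W.h.p., the maximizer $(a,w)$ of (1) is a positive multiple of $H^{-1}(1,q)$, so its angle with $(1,q)$ is $o_P(1)$. By (2), the best utility ratio is $1/(1+|q|^2)+o_P(1)$, and Lemma 2 gives the formula.

For $v_t\propto|r_t|$, we have $v_*=O_P(\sqrt{\log T}/T)$, so the hypothesis follows from (3). For constant noise, $v_*=1/T$. $\square$

### A.3 Proof of Proposition 2

(i) Let $u$ be any affine function with $u(x_t)\ge0$ where $\pi_t>0$, $u(x_t)\le0$ where $\pi_t<0$, and $u(x_t)=0$ where $\pi_t=0$. For small $\varepsilon>0$, replacing $\pi$ by $\pi-\varepsilon u$ moves positions only toward zero, so $\Psi$ does not increase. Local optimality forces $\sum_tr_tu(x_t)\ge0$.

By Farkas' lemma, there are numbers $y_t$ with $y_t\pi_t\ge0$ and

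$$\sum_ty_t(1,x_t)=\sum_tr_t(1,x_t)=Y(1,q).$$

Take $K=\{t:y_t<0\}$. Then

$$\sum_{t\notin K}y_t(1,x_t)=Y(1,q)+\sum_{t\in K}|y_t|(1,x_t).$$

Dividing by the positive first coordinate gives a common point of the two hulls.

(ii) Write the common point as two convex combinations,

$$\mu_0q+\sum_{\pi_t<0}\mu_tx_t=\sum_{\pi_t>0}\nu_tx_t .$$

Since the point is interior to the second hull, we may take every $\nu_t>0$. Applying $\pi$ to both sides shows $\mu_0>0$. Set

$$v_t=\frac{Y\nu_t}{\lambda\mu_0\pi_t}\ \ (\pi_t>0),\qquad v_t=\frac{Y\mu_t}{\lambda\mu_0|\pi_t|}\ \ (\pi_t<0),\qquad v_t=0\ \ (\pi_t=0). \tag{6}$$

Then $\lambda\sum_tv_t\pi_t(1,x_t)=Y(1,q)$, which is the first-order condition for (1). The inputs with $v_t>0$ affinely span $\mathbb R^p$, so (1) is strictly concave. $\square$

### A.4 Proof of Proposition 3

Choose $\beta'$ and $N'$ with $\beta<\beta'<1$ and $2/(1-\beta')<N'<N$. Then $\beta'^2N'+2\beta'+1<N'-1$, so we can fix $\delta>0$ such that

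$$\kappa:=\frac{\beta'^2N'+2\beta'+1}{N'-1}+\frac{2\delta}{\sqrt{N'}-1}<1.$$

We work on the events of Lemma 1 with $\varepsilon=1/3$ and of Lemma 2, and we assume $\hat\beta\le\beta'$. All of these hold w.h.p. Probabilities involving the $\tilde x_t$ are computed conditionally on $q$.

Suppose a learnable $\pi$ has $a>0$ and $a^2\ge N\ell^2|w|^2$. Take $K$ from Proposition 2(i). If $K$ is empty, then $q$ is within distance $10$ of $\operatorname{conv}\{\tilde x_t\}$. By Lemma 3, this case has probability at most $(\beta'\ell_1/\ell)^p\to0$. So assume $k=|K|\ge1$.

**Step 1: necessary conditions on $K$.** Since $\pi_t\le0$ on $K$, we have $w\neq0$ and $-(w/|w|)\cdot x_t\ge\sqrt N\ell$ for $t\in K$. As $\sqrt N>4/3$, Lemma 1(b) gives

$$k\le k_*:=81p/\ell^2 .$$

The centroid $\bar x=k^{-1}\sum_{t\in K}\tilde x_t$ satisfies $\xi:=|\bar x|/\ell\ge\sqrt N-10/\ell\ge\sqrt{N'}$ for large $T$.

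We claim that w.h.p., for every nonempty index set, the corresponding centroid satisfies

$$|\hat q\cdot\bar x|\le(1+\delta)\ell+\delta|\bar x|. \tag{7}$$

For sets of size $k\ge p/\ell^3$, use $\hat q\cdot\bar x\sim\mathcal N(0,1/k)$ and $\binom Tk\le(e\ell^3)^ke^{k\ell^2/2}$. Their total failure probability is at most $\sum_{k\ge1}2(e\ell^3e^{-\delta\ell^2})^k=o(1)$. There are only $e^{o(p)}$ smaller sets. For each of them, $|\hat q\cdot\bar x|>\delta|\bar x|$ has probability at most $2e^{-p\delta^2/2}$. This proves the claim.

Expanding the square and using (7) with $\hat\beta\le\beta'<1$ gives

$$\frac{|\bar x-q|^2}{|q|^2}\le\beta'^2\xi^2+2\beta'+1+2\delta(1+\xi)\le\kappa(\xi^2-1).$$

The last inequality holds because the middle expression, divided by $\xi^2-1$, decreases in $\xi>1$ and equals $\kappa$ at $\xi^2=N'$.

Consequently the following event $E_K$ occurs:

* $\ell^2|\bar x-q|^2/|q|^2\le\kappa(|\bar x|^2-\ell^2)$;
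* the affine span $V$ of $q$ and $\{\tilde x_t\}_{t\in K}$ is within distance $20$ of $\operatorname{conv}\{\tilde x_t\}_{t\notin K}$;
* $\max_{t\notin K}|\tilde x_t|\le D$.

It remains to show that $\sum_{1\le|K|\le k_*}\mathbb P(E_K)\to0$. From now on $K$ is fixed, and all error terms are uniform in $1\le k\le k_*$ and in $q$.

**Step 2: integrating out the points outside $K$.** Almost surely $V$ has dimension $k$. Let $d=\operatorname{dist}(0,V)$ and $m=p-k-1$. Condition on $\{\tilde x_t\}_{t\in K}$ and project orthogonally along the directions of $V$. Then $V$ becomes a point of norm $d$ in $\mathbb R^{m+1}$, and the other points become independent standard Gaussians. By Lemma 3, the last two conditions of $E_K$ have conditional probability at most

$$\min\{1,(\ell_1/d)^{m+1}\}\le(\ell_1/d)^m.$$

Let $F$ be the span of the differences $\tilde x_t-\tilde x_{t'}$ for $t,t'\in K$. It is a uniformly distributed subspace of dimension $k-1$, independent of $\bar x$. Let $q'$ and $x'$ be the projections of $q$ and $\bar x$ onto $F^\perp$. Let $x''$ be the projection of $\bar x$ onto $(F+\mathbb Rq)^\perp$, a space of dimension $m+1$. Put $\omega=|q'|/|q|$.

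The number $d$ is the distance from the origin to the line through $q'$ and $x'$. Computing the area of the triangle $0,q',x'$ in two ways gives $d\,|x'-q'|=|q'|\,|x''|$. Since $|x'-q'|\le|\bar x-q|$, the first condition of $E_K$ implies

$$\frac\ell d\le\frac{\sqrt{\kappa(|\bar x|^2-\ell^2)}}{\omega|x''|}.$$

Using $(\ell_1/\ell)^m=e^{o(p)}$, we obtain

$$\mathbb P(E_K)\le e^{o(p)}\kappa^{m/2}\,\mathbb E\Big[\omega^{-m}\,(|\bar x|^2-\ell^2)_+^{m/2}\,|x''|^{-m}\Big]. \tag{8}$$

**Step 3: integrating out the centroid.** Set $h=k(1-1/\ell)$. For every real $y$,

$$y_+^{m/2}\le\Big(\frac m{eh}\Big)^{m/2}e^{hy/2}.$$

The centroid has law $\mathcal N(0,I_p/k)$. Its density, multiplied by $e^{h|\bar x|^2/2}$, equals $\ell^{p/2}$ times the density of $\mathcal N(0,(\ell/k)I_p)$. Also, by Stirling's formula, for large $m$,

$$\mathbb E\,\chi_{m+1}^{-m}=\frac{2^{-m/2}\,\Gamma(1/2)}{\Gamma((m+1)/2)}\le\Big(\frac em\Big)^{m/2}.$$

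Combining these three facts,

$$\begin{aligned}
\mathbb E\Big[(|\bar x|^2-\ell^2)_+^{m/2}|x''|^{-m}\,\Big|\,F\Big]
&\le\Big(\frac m{eh}\Big)^{m/2}e^{-h\ell^2/2}\,\ell^{p/2}\Big(\frac k\ell\Big)^{m/2}\Big(\frac em\Big)^{m/2}\\
&=(1-1/\ell)^{-m/2}\,\ell^{(k+1)/2}\,e^{k\ell/2}\,e^{-k\ell^2/2}\\
&=e^{-k\ell^2/2+o(p)}.
\end{aligned}$$

The last step uses $k\ell\le81p/\ell$.

**Step 4: integrating out $F$ and summing.** If $k=1$, then $\omega=1$. Otherwise $\omega^2\sim\mathrm{Beta}(m/2+1,j)$ with $j=(k-1)/2$, and

$$\mathbb E\,\omega^{-m}=\frac{\Gamma(m/2+j+1)}{\Gamma(m/2+1)\Gamma(j+1)}\le\binom pk=e^{o(p)}.$$

Here we used that the ratio increases in each of $m/2\le p-k$ and $j\le k$.

Thus (8) gives $\mathbb P(E_K)\le\kappa^{p/2}e^{-k\ell^2/2+o(p)}$. The number of sets of size $k$ is

$$\binom Tk\le(ep/k)^ke^{k\ell^2/2}=e^{k\ell^2/2+o(p)}.$$

The two exponentials in $k\ell^2$ cancel, so $\sum_K\mathbb P(E_K)\le\kappa^{p/2}e^{o(p)}\to0$. The bound on the loss follows from (2), together with $L(0)=1$. $\square$

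### A.5 Proof of Proposition 4

If $\beta>1$, Lemmas 1 and 2 place $q$ in the interior of $\operatorname{conv}\{x_t\}$ w.h.p. Apply Proposition 2(ii) to $\pi\equiv s/\lambda$.

Now let $\beta\le1$. Choose $R>N-1$ with $R(1-\beta)<1+\beta$, and carry out steps 1–3 of Section 5.1. By (3), $k=(1+o(1))p/(R\ell^2)=o(p)$.

**The selected points.** Given $q$, the $c_t$ are independent standard normals, independent of the $z_t$. Lemma 1(a), applied to the $\tilde x_t$, gives $\min_{t\in K}c_t\ge(1-o_P(1))\ell$. For fixed $\varepsilon>0$, the mean $\bar c$ over $K$ satisfies

$$\bar c\le(1+\varepsilon)\ell+\frac1k\sum_{t=1}^T\big(c_t-(1+\varepsilon)\ell\big)_+ .$$

The last term has expectation at most $(T/k)e^{-(1+\varepsilon)^2\ell^2/2}\le R\ell^2e^{-\varepsilon\ell^2}\to0$. Hence $\bar c=(1+o_P(1))\ell$.

The matrix $Z$ with rows $z_t$, $t\in K$, is a $k\times(p-1)$ standard Gaussian matrix on $q^\perp$. Its singular values are $(1+o_P(1))\sqrt p$. Since $u=Z^{\top}(ZZ^{\top})^{-1}\mathbf 1$ and $\bar z=Z^{\top}\mathbf 1/k$, both $1/|u|$ and $|\bar z|$ equal $(1+o_P(1))\sqrt R\,\ell$.

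**The signs of the portfolio.** Uniformly over $t\in K$,

$$\theta\cdot x_t\ge\frac{c_t+\sqrt R/|u|}{\sqrt{1+R}}-10\ge(1-o_P(1))\sqrt{1+R}\,\ell .$$

Since $N<1+R$, w.h.p. $\pi_t<0$ on $K$. Since $N>1$, Lemma 1(b) shows that at most $p$ inputs have $\pi_t\le0$. So for each fixed $\varepsilon\in(0,1)$, w.h.p.,

$$\operatorname{conv}\{x_t:\pi_t>0\}\supseteq(1-\varepsilon)\ell B. \tag{9}$$

**The intersection.** The centroid $x_K$ of $\{x_t\}_{t\in K}$ is within distance $10$ of $-\bar c\hat q+\bar z$. Consider the point $\zeta=(1-M)q+Mx_K$.

If $\beta<1$, take $M=1-\hat\beta$. In probability,

$$|\zeta|^2/\ell^2\to\beta^2+(1-\beta)^2R<1.$$

If $\beta=1$, take $M=2/(4+R)$. In probability,

$$|\zeta|^2/\ell^2\to(1-2M)^2+M^2R=\frac R{4+R}<1.$$

In both cases, w.h.p. $M\in[0,1]$ and, for small $\varepsilon$, the point $\zeta$ is interior to the hull in (9). Proposition 2(ii) supplies the variances, and (2) gives $L(\pi)=1/(1+N\ell^2)$. $\square$

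### A.6 Proof of Proposition 5

Let the facet lie in the hyperplane $\theta\cdot x=h$, where $\theta$ is its outer unit normal. Lemma 1(a) gives $h\ge(1-o_P(1))\ell$. The facet contains $p$ inputs, so Lemma 1(b) gives $h\le(1+o_P(1))\ell$.

The portfolios vanishing at its vertices are the multiples of $\pi^0(x)=1-\theta\cdot x/h$. The learned multiple is

$$c=\frac{\sum_tr_t\pi^0_t}{\lambda v\sum_t(\pi^0_t)^2}.$$

W.h.p. $\|X\|\le2\sqrt T$, so $\sum_t(\pi_t^0-1)^2=o_P(T)$. Given the inputs, the numerator of $c$ is therefore Gaussian with mean $(1+o_P(1))sT$ and variance $(1+o_P(1))T$. It is positive w.h.p. because $s^2T\to\infty$. Varying $v$ then yields every $c>0$, and (2) gives the loss

$$\frac1{1+h^2}=\frac{1+o_P(1)}{2\log(T/p)}.\qquad\square$$
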